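# ON THE NUMBER OF UNDECIDED CONSTRAINTS NEEDED TO SOLVE A RANDOM LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

An active constraint method either ignores an inequality or imposes it as an equation. Squared slack variables offer a third possibility, which is to leave it undecided. We determine what this possibility is worth for Todd's Gaussian linear program with $n$ variables, $n/2$ equations and a centered starting point.

Suppose that a method learns about the problem only by solving nonsingular linearized optimality systems in exact arithmetic, each leaving at most $h$ constraints undecided. We show that the number of systems needed to find the exact solution with high probability is $\min\{\sqrt n,\,n/h\}$, up to powers of $\log n$. The lower bound holds for all adaptive randomized methods of this kind. The upper bound comes from a method whose undecided set shrinks geometrically. With no limit on $h$ it uses $O(\log^7 n)$ systems.

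## INTRODUCTION AND PRELIMINARIES

Tapia (1980) showed that active constraint methods are limiting cases of the squared slack variable iteration. He argued that a method far from the solution should keep a third category of constraints on which no decision has been made, and he left the design of such a method open. We ask whether the third category is necessary, how large it must be, and what can be achieved with it.

Let $n=2m$, let $e=(1,\dots,1)^T$, and let $A$ be an $m\times n$ Gaussian matrix, i.e., one with independent standard normal entries. We consider the following case of the model of Todd (1991):

$$\text{minimize } e^Tx;\quad\text{subject to } Ax=Ae,\quad x\ge0. \tag{1}$$

The null space $L$ of $A$ is a uniformly distributed $m$-dimensional subspace. Let $Q$ be the orthogonal projector onto $L^\perp$. By a *pair* we mean a point $x\in e+L$ together with a multiplier $\lambda\in e+L^\perp$. Every pair satisfies

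$$x^T\lambda=e^T(x+\lambda)-n. \tag{2}$$

A pair is *feasible* if $x,\lambda\ge0$, and *optimal* if also $x^T\lambda=0$. The pair $(e,e)$ is feasible with duality gap $n$. We write

$$v=x-e,\qquad w=\lambda-e,\qquad u=x-\lambda .$$

Throughout, $n$ is large, $c$ and $C$ denote positive absolute constants, and $|\cdot|$ denotes Euclidean norm, cardinality or length.

**Three Categories of Constraints:**

Write $x_i\ge0$ as $x_i=\frac12y_i^2$ and put $z_i=\frac12y_i^2$. After elimination of the slacks, Newton's method produces the pair $(\bar x,\bar\lambda)$ with

$$\lambda_i\bar x_i+2z_i\bar\lambda_i=\lambda_iz_i,\qquad i=1,\dots,n. \tag{3}$$

The choice $z_i=0$ imposes the constraint as an equation, and $\lambda_i=0$ ignores it.

More generally, by a *step* we mean choosing $\Theta=\operatorname{diag}(\theta_i)$ with $0\le\theta_i\le1$, choosing any $r\in R^n$, and computing the pair for which

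$$\Theta v+(I-\Theta)w=r,\qquad\text{or equivalently}\qquad(\Theta-Q)u=r. \tag{4}$$

The constraints in $N=\{i:\theta_i=1\}$ are imposed and those in $B=\{i:\theta_i=0\}$ are ignored. The others form the *undecided* set $T$.

Let $G$ be an orthonormal basis matrix for $L$, with maximal minors $\pi_S$. Then

$$J:=|\det(\Theta-Q)|=\sum_{|S|=m}\pi_S^2\prod_{i\in S}\theta_i\prod_{i\notin S}(1-\theta_i). \tag{5}$$

Indeed, if all $\theta_i<1$, then $J=\det(I-\Theta)\det(G^T\Theta(I-\Theta)^{-1}G)$, and (5) follows from the Cauchy–Binet formula and continuity. Almost surely no $\pi_S$ vanishes, so (4) is nonsingular exactly when $|B|\le m$ and $|N|\le m$. Only such steps are allowed.

By a *method* we mean any measurable, possibly randomized, rule for choosing steps and a final output from the results of earlier steps. A step with $T$ empty returns any desired combination of the rows and of the columns of the simplex tableau of any basis. Thus the usual pivoting and block pivoting methods are included, as are primal-dual interior methods.

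Two qualifications are important. A method may not read $A$ or multiply by it. Also, a constraint that receives a finite positive weight, as in a regularized subproblem, counts as undecided.

**Earlier Work:**

Ding and Wright (2023) related the squared slack iteration for linear programming to interior methods. For Gaussian models, Ye (1994) gave a bound of $O(\sqrt n\log n)$ interior iterations, and Anstreicher, Ji, Potra and Ye (1999) gave $O(n\log n)$ for a degenerate variant. Mizuno, Todd and Ye (1993) argued heuristically that the dependence on $n$ can be logarithmic. We know of no earlier proof that polylogarithmically many steps solve (1).

Concerning lower bounds, Borzechowski and Weber (2023) proved a linear worst-case bound for deterministic complementarity methods that see only the signs of basic solutions. Papadopoulos and Hintermüller (2026) analyzed the growth of the iteration count of the primal-dual active set method. Our lower bound follows the hidden random matrix approach used for matrix-vector products by Braverman, Hazan, Simchowitz and Woodworth (2020) and Dereziński, Epperly and Meyer (2026). There the unobserved part of the matrix keeps its original type of distribution. Here each step multiplies its density by a determinant, and these factors must be controlled.

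**Theorem 1.** *Let $0\le h\le n$ and $\tau=\min\{\sqrt n,n/h\}$, with $\tau=\sqrt n$ for $h=0$. Consider methods for (1) whose steps all have $|T|\le h$.*

*(i) A method that finds an optimal pair within $k$ steps with probability at least $1/2$ has $k\ge c\tau$.*

*(ii) There is a deterministic method that finds an optimal pair within $C(\tau\log^5n+\log^7n)$ steps with probability $1-O(1/\log n)$.*

*Proof.* Part (i) follows from Theorem 2, which gives $k^2+kh\ge cn$. Part (ii) is Theorem 4. ∎

**Gaussian Matrices:**

We use three known facts about an $a\times b$ Gaussian matrix $G$.

(G1) Except with probability $2\exp(-t^2/2)$, we have $\|G\|\le\sqrt a+\sqrt b+t$ and, if $a\ge b$, $\sigma_{\min}(G)\ge\sqrt a-\sqrt b-t$. See Davidson and Szarek (2001).

(G2) If $a\ge b\ge2$, then $\mathbf P(\sigma_{\min}(G)\le t)\le(3t\sqrt a/(a-b+1))^{a-b+1}$. See Chen and Dongarra (2005).

(G3) For compact $\mathcal Y\subset R^a$ and independent Gaussian vectors $f\in R^a$, $f'\in R^b$,

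$$\mathbf P\Big(\min_{|z|=1}\max_{y\in\mathcal Y}y^TGz<t\Big)\le2\,\mathbf P\Big(\max_{y\in\mathcal Y}\,(y^Tf-|y||f'|)\le t\Big).$$

This follows from the inequality of Gordon (1985), in the form given by Thrampoulidis, Oymak and Hassibi (2015).

Represent $L$ and $L^\perp$ as ranges of Gaussian matrices, and apply (G1) and (G2) with a union bound over sets of rows. For each fixed $\nu>0$, except with probability $\exp(-cn)$,

$$|\xi|\le C_\nu|\xi_I|\quad\text{for all }\xi\in L\cup L^\perp\text{ and }|I|\ge m+\nu n. \tag{6}$$

Taking for $I$ the smallest three quarters of the components gives the inequality of Kashin (1977), $|\xi|\le C\|\xi\|_1/\sqrt n$. By (2), every feasible pair with $x^T\lambda\le n$ then satisfies

$$|v|,\ |w|\le C_0\sqrt n . \tag{7}$$

**What a Step Reveals:**

Let $U$ be a Euclidean space of dimension $2p$. Let $K$ be a uniformly distributed $p$-dimensional subspace of $U$, and let $Q_K$ project onto $K^\perp$. Let $\Theta$ be any symmetric operator for which $J(K)=|\det(\Theta-Q_K)|$ is not identically zero, and hence is almost surely positive. Write

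$$(\Theta-Q_K)^{-1}r=u=v(r)-w(r),\qquad v(r)\in K,\quad w(r)\in K^\perp .$$

The *leaf* of two orthogonal lines $\ell,\ell'$ is the set of $p$-dimensional subspaces that contain $\ell$ and are orthogonal to $\ell'$. It carries a uniform distribution, and $\bar J$ denotes the mean of $J$ on it. We write $\delta(f)\,du$ for surface measure on $\{f=0\}$ divided by $|\nabla f|$. The following is a formula of Kac–Rice type.

**Proposition 1.** *Fix $r\in U$.*

*(i) For almost every $r^*\in U$ the following holds. Let $\ell$ be spanned by $v(r)$, or by $v(r^*)$ if $v(r)=0$, and define $\ell'$ likewise from $w$. Given $(\ell,\ell')$, the subspace $K$ has density $J/\bar J$ on their leaf.*

*(ii) Put $w=r-\Theta u$ and $v=w+u$. Where $v$, $w$ and $\nabla_u(v^Tw)$ are nonzero, the distribution of $u$ is*

$$c_p\,\bar J\,|v|^{1-p}|w|^{1-p}\,\delta(v^Tw)\,du, \tag{8}$$

*with $c_p$ depending only on $p$.*

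*Proof.* First let $r$ range over $U$ with Lebesgue measure, so that $dK\,dr=J(K)\,dK\,du$. The measure $dK\,du$ is invariant under orthogonal maps. Under it, $K$ is therefore uniform on the leaf once $(v,w)$ is given.

The radial part of $dK\,du$ is $|v|^{p-1}|w|^{p-1}d|v|\,d|w|$, while that of $\delta(v^Tw)\,dv\,dw$ has exponents $2p-2$. Hence $(v,w)$ has the measure $c_p|v|^{1-p}|w|^{1-p}\delta(v^Tw)\,dv\,dw$. The map $(v,w)\mapsto(u,r)$ does not involve $K$ and has determinant $\pm1$. Both assertions follow for almost every $r$.

For a prescribed $r$, part (ii) follows because both sides, integrated against a continuous function with compact support in the stated set, are continuous in $r$.

For (i), almost every $r^*$ has two properties: $v(r^*)$ and $w(r^*)$ are almost surely nonzero, and all the vectors $r+r^*/i$, $i=1,2,\dots$, are among those already treated. The lines belonging to these vectors converge to $\ell,\ell'$. For continuous $\varphi$ let $\bar\varphi(\ell,\ell')$ be its mean under the density $J/\bar J$. This function is bounded, and is continuous where $\bar J>0$. By dominated convergence the identity $\mathbf E[\psi(\ell,\ell')(\varphi(K)-\bar\varphi(\ell,\ell'))]=0$, for continuous $\psi$, passes to the limit. ∎

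## A LOWER BOUND FOR ALL METHODS.

Call a random subspace $K$ *$k$-weighted* if its density is a product of $k$ positive semidefinite quadratic forms in the maximal minors of an orthonormal basis. Then $K^\perp$ is also $k$-weighted, since it has the same minors up to order and sign.

**Proposition 2.** *Let $K\subset U$ be $k$-weighted, with $\dim K=p$ and $\dim U=2p$. Let $E\subset U$ be a fixed subspace of dimension $p+j$, $1\le j\le p$. For every fixed unit vector $a$,*

$$\mathbf E\,|P_{K\cap E}\,a|^2\le(4k+2j)/p . \tag{9}$$

*Proof.* We may assume $a\in E$. The range of a Gaussian matrix $G$ is independent of $G^TG$. So $K$ can be realized as the range of a $2p\times p$ matrix $G$ whose density is Gaussian times the given product of forms in the minors of $G$.

Multiply $G$ on the right by an orthogonal matrix, depending only on $P_{E^\perp}G$, so that its first $j$ columns lie in $E$. This preserves the range, the weight, and the Gaussian measure for $P_EG$. Condition on the other columns. The first $j$ columns form a $(p+j)\times j$ matrix $G_0$ with range $K\cap E$. By Laplace expansion, its density is Gaussian times a product of $k$ positive semidefinite forms in its own maximal minors.

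In the polar decomposition $G_0=OS^{1/2}$, this weight is $(\det S)^k$ times a function of $O$. Hence $S$ is independent of $O$ and is Wishart with $p+j+2k$ degrees of freedom. For $y=G_0^Ta\in R^j$ we obtain

$$\mathbf E|y|^2=(p+j+2k)\,\mathbf E|O^Ta|^2=(p+j+2k)\,\mathbf E|P_{K\cap E}a|^2 .$$

Take $a$ as the first coordinate vector, so that $y$ is the first row of $G_0$, and condition on the other rows. Each minor is affine in $y$. The density of $y$ is therefore a sum of terms $\psi^2$, where $\psi=q(y)\exp(-|y|^2/4)$ and $q$ is a polynomial of degree at most $k$.

Such a $\psi$ is a combination of Hermite functions, which are eigenfunctions of $-\Delta+|y|^2/4$ with eigenvalues at most $k+j/2$. Thus $\frac14\int|y|^2\psi^2\le(k+j/2)\int\psi^2$, and $\mathbf E|y|^2\le4k+2j$. ∎

**Theorem 2.** *Suppose that a method for (1) takes $k$ steps, with $h_1,\dots,h_k$ undecided constraints. These numbers may be chosen adaptively. For $0<\alpha\le1$, the probability that it outputs a feasible pair with $x^T\lambda\le(1-\alpha)n$ is at most*

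$$\frac{C}{\alpha^2n}\Big(k^2+\mathbf E\sum_th_t\Big)+\exp(-cn). \tag{10}$$

*Proof.* Fix the random choices of the method. We may assume $k\le n/4$. We give the method extra information so as to maintain the following situation. After $t$ steps it knows $t$-dimensional subspaces $V\subset L$ and $W\subset L^\perp$. Given all that it knows, $K=L\cap U$ is $t$-weighted in $U=(V+W)^\perp$. Here $\dim K=p=m-t\ge n/4$.

Consider the next step (4), with $h$ undecided constraints. We have $Q=P_W+Q_K$, so the diagonal block of $\Theta-Q$ on $V+W$ is known. This block is invertible. Indeed, if it annihilates $y_V+y_W$, then multiplying by $(y_V-y_W)^T$ gives

$$y_V^T\Theta y_V+y_W^T(I-\Theta)y_W=0 .$$

Hence $\Theta y_V=0$ and $\Theta y_W=y_W$. So $(\Theta-Q)(y_V+y_W)=0$, and $y_V+y_W=0$.

Eliminating this block leaves a system $(\Theta'-Q_K)u'=r'$ on $U$, with $r'$ and the symmetric operator $\Theta'$ known. Its determinant is, up to sign, a constant multiple of (5), and so is a positive semidefinite form in the minors of $K$.

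Draw an independent Gaussian $r^*\in U$ and reveal it, together with the lines $\ell,\ell'$ of Proposition 1(i). The lines determine the result of the step, since the reduced system has exactly one solution in $\ell+\ell'$. Add them to $V$ and $W$. By Proposition 1(i) and Bayes' rule, the new subspace $K$ is $(t+1)$-weighted.

The line $\ell$ is spanned by $P_Uv$, where $v$ solves (4) with right-hand side $r$ or $r^*$. Therefore

$$\ell\subset K\cap P_UE_0,\qquad E_0=\{\xi:\xi_N\in\operatorname{span}(r_N,r^*_N)\}.$$

Since $|B|\le m$, we have $|N|\ge m-h$, so $\dim E_0\le p+t+h+2$. Enlarge $P_UE_0$ if necessary and apply Proposition 2 with $j=\min\{p,t+h+2\}$. The conditional mean of $|P_\ell e|^2$ is at most $4(6t+2h+4)$. The same holds for $\ell'$. Summing over the steps gives

$$\mathbf E\,|P_{V+W}\,e|^2\le32k^2+16\,\mathbf E\sum_th_t . \tag{11}$$

At the end $K$ still has a density. So, almost surely, an output that is a pair has $v\in V$ and $w\in W$. If it is feasible with $x^T\lambda\le(1-\alpha)n$, then (2) and (7) give

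$$\alpha n\le-e^T(v+w)\le2C_0\sqrt n\,|P_{V+W}\,e| .$$

Markov's inequality and (11) complete the proof. ∎

Taking $\lambda=e$ shows that (10) also applies to finding a feasible $x$ with $e^Tx\le(1-\alpha)n$.

## A CONSERVATIVE ACTIVE CONSTRAINT METHOD.

For $0<\varepsilon\le1/2$ consider the pair that satisfies

$$x_i+\lambda_i=\max\{|u_i|,\varepsilon\},\qquad i=1,\dots,n. \tag{12}$$

Each point $(x_i,\lambda_i)$ lies on the boundary of the nonnegative quadrant with its corner cut off. There are three cases:

$$\begin{array}{lll}i\in B:&u_i>\varepsilon,&\lambda_i=0;\\ i\in T:&|u_i|\le\varepsilon,&x_i+\lambda_i=\varepsilon;\\ i\in N:&u_i<-\varepsilon,&x_i=0.\end{array} \tag{13}$$

The middle equation is (3) with slack $\varepsilon$ and multiplier $2\varepsilon$. Our method follows this pair as $\varepsilon$ decreases. Continuation through piecewise quadratic problems was used for linear programming by Madsen, Nielsen and Pınar (1996).

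The pair exists, since (12) is the optimality condition for minimizing $e^Tx+\frac12|(\varepsilon e-x)_+|^2$ over the feasible set of (1).

It is almost surely unique. With probability one, every nonzero vector of $L$ or $L^\perp$ has more than $m$ nonzero components, and no point of $e+L$ or $e+L^\perp$ has more than $m$ zeros. For two solutions, the products $\Delta x_i\Delta\lambda_i$ are nonpositive and sum to zero, so they vanish. Then $\Delta x_i\ne0$ forces $\lambda_i=0$. Hence $\Delta x=0$, and likewise $\Delta\lambda=0$.

We denote the solution by $u(\varepsilon)$. It is the result of a step with $\theta_i=0,\frac12,1$ on $B,T,N$, and it satisfies (7) except with probability $\exp(-cn)$. Put

$$j=m-|N|,\qquad j'=m-|B|,\qquad\text{so that}\quad|T|=j+j'.$$

**The Sizes of the Categories:**

**Proposition 3.** *Let $\mathcal G$ be the event that the solution of (12) satisfies (7). For integers $1\le k\le n/32$ and Borel sets $\Omega\subset[-8,8]$,*

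$$\mathbf P\big(\mathcal G,\ \#\{i:u_i\in\Omega\}\ge k\big)\le(Cn|\Omega|/k)^k, \tag{14}$$

$$\mathbf P\big(\mathcal G,\ \min\{j,j'\}\le k\big)\le2\,(Ck/(n\varepsilon))^k . \tag{15}$$

*Proof.* For a fixed partition, the equations in (13) define a step. Its result is $u(\varepsilon)$, with that partition, exactly when it satisfies the inequalities in (13). In that region Proposition 1(ii) applies. Indeed $|v_i|\ge\frac12$ on $N\cup T$ and $|w_i|\ge\frac12$ on $B\cup T$. Moreover $\partial(v^Tw)/\partial u_i=\pm1$ on $B\cup N$, which is nonempty by (2).

By symmetry, the mean of the matrix $(\pi_S\pi_{S'})$ over the leaf is a constant multiple of the projector onto $\bigwedge^m(w^\perp)\ominus\bigwedge^m(\{v,w\}^\perp)$. The diagonal entries of this projector are differences of principal minors of the projectors onto $w^\perp$ and $\{v,w\}^\perp$. They equal

$$\beta_S=\frac{|v_S|^2|w_{S^c}|^2+(v_S^Tw_S)^2}{|v|^2|w|^2}\le1 .$$

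By (5) and (8), we may introduce an auxiliary random set $S$, with $|S|=m$ and $N\subset S\subset N\cup T$, so that $(u,S)$ has the distribution

$$\text{const}\cdot2^{-|T|}\,\beta_S\,|v|^{1-m}|w|^{1-m}\,\delta(v^Tw)\,du . \tag{16}$$

The constant is the same for all partitions. Always $|v_S|^2\ge m/4$ and $|w_{S^c}|^2\ge m/4$.

Fix a set $I$ of $k$ indices, and consider outcomes with $|u_i|\le8$ on $I$. Write the excesses $|u_l|-\varepsilon$ of the $n'$ decided indices outside $I$ as $Y\hat y_l$, with $\sum\hat y_l=1$. By a *fiber* we mean the set obtained by fixing $S$, the categories outside $I$, $u_{T\setminus I}$ and $\hat y$.

On a fiber, $u_i$ ranges freely over $[-8,\varepsilon]$ for $i\in I\cap S$ and over $[-\varepsilon,8]$ for $i\in I\setminus S$. The equation $v^Tw=0$ determines

$$Y=n-n'\varepsilon-\sum_{i\in I\cup T}(x_i+\lambda_i-x_i\lambda_i)\ \ge\ n/2-8k\ \ge\ n/4,$$

and integrating out $\delta$ contributes the factor $Y^{n'-1}$.

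Suppose that the fiber meets $\mathcal G$. Along it $Y$ varies by at most $8k$, so each $x_l,\lambda_l$ outside $I$ has relative variation $O(k/n)$. Hence $|v|^2$ and $|w|^2$ vary by $O(k)$ and stay between $m/4$ and $Cn$. In particular $\beta_S\ge c$. Each of $2^{-|T|}$, $\beta_S$, $|v|^{1-m}$, $|w|^{1-m}$ and $Y^{n'-1}$ therefore varies by a factor at most $C^k$. So on such a fiber the conditional density of $u_I$ is within a factor $C^k$ of uniform. A union bound over $I$ gives (14).

For (15), note that $j=|S\cap T|$. Let $\mathcal A_I$ be the union of the fibers that meet $\mathcal G$ and have $I\subset S$ and $|(S\cap T)\setminus I|\le k$. Let $\mathcal A_I'$ be the part of $\mathcal A_I$ on which $I\subset T$. We have shown that $\mathbf P(\mathcal A_I')\ge(c\varepsilon)^k\,\mathbf P(\mathcal A_I)$.

By (2), $\sum|u_i|\le2n$, so at least $n/4$ indices of $S$ have $|u_i|\le8$. An outcome in $\mathcal G$ with $j\le k$ thus lies in at least $(n/4k)^k$ of the events $\mathcal A_I$. No outcome lies in more than $\binom{2k}{k}\le4^k$ of the events $\mathcal A_I'$. Summing over $I$ gives

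$$(n/4k)^k(c\varepsilon)^k\,\mathbf P(\mathcal G,\ j\le k)\le4^k .$$

The argument for $j'$ is symmetric. ∎

We now fix a sufficiently small constant $\varepsilon_0>0$ and restrict attention to $\log^2n/n\le\varepsilon\le\varepsilon_0$. By Proposition 3, except with probability $n^{-c}$,

$$j,\,j'\ge cn\varepsilon,\qquad|T|\le Cn\varepsilon\le n/32 . \tag{17}$$

**The Stabilizing Effect of the Third Category:**

By Proposition 1(i), given $u(\varepsilon)$ the subspace $L$ has density $J/\bar J$ on the leaf of $v,w$. Let $\mathbf P_0$ be the uniform distribution on this leaf. We claim that, for every event $\mathcal E$,

$$\mathbf P(\mathcal E\mid u(\varepsilon))\le n\,\mathbf P_0(\mathcal E)^{1/2}. \tag{18}$$

On the leaf, each $\pi_S$ is a constant multiple of a minor, in suitable orthonormal coordinates, of the uniform subspace $K=L\cap v^\perp$ of $U=\{v,w\}^\perp$. Multiplying this minor by an independent factor gives the determinant of a square Gaussian matrix of order $m-1$. Hence

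$$\mathbf E_0\pi_S^4\le\prod_{i=1}^{m-1}(1+2/i)\,(\mathbf E_0\pi_S^2)^2\le n^2(\mathbf E_0\pi_S^2)^2 .$$

Minkowski's inequality and (5) give $(\mathbf E_0J^2)^{1/2}\le n\bar J$, and (18) follows from the Cauchy–Schwarz inequality.

The next result says that the undecided constraints control every small set of constraints. It plays the part of the restricted isometry property of Candès and Tao (2005).

**Proposition 4.** *There are constants $\kappa,c_1>0$ such that, with $s=\lfloor c_1n\varepsilon/\log n\rfloor$, the following holds except with probability $n^{-c}$. For every $F$ with $|F|\le8s$,*

$$|\xi_F|\le\kappa\,|\xi_{T\setminus F}| \tag{19}$$

*for all $\xi\in L$ with $\xi_{N\setminus F}=0$, and for all $\xi\in L^\perp$ with $\xi_{B\setminus F}=0$.*

*Proof.* Fix $u(\varepsilon)$ satisfying (7) and (17), fix $F$, and work under $\mathbf P_0$. Put $N'=N\setminus F$ and $E=\{\xi:\xi_{N'}=0,\ w^T\xi=0\}$.

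Since $v_i=-1$ on $N'$ and $|N'|\ge n/4$, we have $|v_{N'}|\ge c|v|$. Write $\xi\in E$ as $P_U\xi+\alpha v$. Restricting to $N'$ shows that $|\alpha v|\le C|P_U\xi|$. Thus $c|\xi|\le|P_U\xi|\le|\xi|$ on $E$.

A vector $\xi\in E$ lies in $L$ exactly when $P_U\xi\in K$. The intersection $K\cap P_UE$ is a uniform subspace of $P_UE$, of dimension $m-|N'|\le j+|F|$. So $L\cap E$ is the range of a matrix $X$ with $m-|N'|$ independent centered normal columns, whose common covariance lies between $P_E$ and $CP_E$.

The block of $P_E$ on $T\setminus F$ differs from the identity by rank at most one. Consequently $\sigma_{\min}(X_{T\setminus F})$ is at least that of a Gaussian matrix with $j+j'-|F|-1$ rows and the same number of columns. We have $|F|=o(n\varepsilon)$, so (G1) and (17) give

$$\sigma_{\min}(X_{T\setminus F})\ge c\sqrt{n\varepsilon},\qquad\|X_F\|\le C\sqrt{n\varepsilon},$$

except with probability $\exp(-cn\varepsilon)$. These constants do not depend on $c_1$. This proves (19) for $L$ and one $F$, and the case of $L^\perp$ is symmetric.

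There are at most $2\exp(8c_1n\varepsilon)$ sets $F$. For small $c_1$, a union bound and (18) finish the proof. ∎

Call $\big||u_i|-\varepsilon\big|$ the *margin* of constraint $i$, and put $\eta=c_2s/n$. For a small constant $c_2$, (14) shows that, except with probability $n^{-c}$,

$$\text{at most } s \text{ margins are}\le2\eta,\quad\text{and no margin is}\le n^{-2}. \tag{20}$$

**The Method:**

We use the values $\varepsilon_l=\varepsilon_0(1-1/\log^2n)^l$, for as long as $\varepsilon_l\ge\log^2n/n$. There are $O(\log^3n)$ of them. The method finds the partition (13) for $\varepsilon_0$, passes from each partition to the next, and then solves a small explicit problem.

The first phase is the Douglas–Rachford iteration of Lions and Mercier (1979). The sparsity argument in the second phase is modeled on Xiao and Zhang (2013).

**Theorem 3.** *There is a deterministic method that, with probability $1-O(1/\log n)$, finds an optimal pair of (1) in $O(\log^7n)$ steps, using $O(\log^3n)$ different matrices $\Theta$. After a first phase in which all constraints are undecided, the steps at level $l$ leave $O(n\varepsilon_l)$ constraints undecided.*

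*Proof.* We may assume (7), (17), (19) and (20) at every $\varepsilon_l$. We may also assume (6) with $\nu$ a small multiple of $\varepsilon_0$.

*First phase.* Let $\varepsilon=\varepsilon_0$ and $\bar u=u(\varepsilon)$. With the maximum and absolute value taken componentwise, define

$$\Phi(u)=u-(I-2Q)\big(\max\{|u|,\varepsilon\}-2e\big).$$

Evaluating $\Phi$ takes one step with $\Theta=\frac12I$, and $\Phi(\bar u)=0$. The map $u\mapsto u-\Phi(u)$ is nonexpansive. Therefore $\Phi$ is monotone, and $\rho=\Phi(\bar u+d)$ satisfies

$$\rho^Td\ge\tfrac12|\rho|^2,\qquad|d-\tfrac12\rho|^2\le|d|^2-\tfrac14|\rho|^2 . \tag{21}$$

Suppose that $|d|\le\eta\sqrt s$. Let $F$ consist of the indices with margin at most $2\eta$ or with $|d_i|>\eta$, so that $|F|\le2s$. Put $q_i=\max\{|\bar u_i+d_i|,\varepsilon\}-\max\{|\bar u_i|,\varepsilon\}$. Then $|q_i|\le|d_i|$, and outside $F$ we have $q_i=d_i,\,0,\,-d_i$ on $B,T,N$ respectively.

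Since $(I-2Q)q=d-\rho$,

$$|d_{T\setminus F}|^2\le|d|^2-|q|^2\le2|\rho||d| .$$

Also $q+d-\rho\in L$ and $q-d+\rho\in L^\perp$. Apply (6) to these vectors on the sets $(N\cup T)\setminus F$ and $(B\cup T)\setminus F$, which are large enough by (17). Both vectors have norm at most $C(|d_{T\setminus F}|+|\rho|)$. Subtracting them gives $|d|\le C(\sqrt{|\rho||d|}+|\rho|)$, that is, $|d|\le C|\rho|$.

By (21) and monotonicity along rays from $\bar u$, it follows that $|\Phi(\bar u+d)|\ge c\min\{|d|,\eta\sqrt s\}$ for every $d$. Here $\eta\sqrt s\ge c\sqrt n/\log^{3/2}n$, while $|\bar u|\le C\sqrt n$.

Starting from $u=0$, the iteration $u\leftarrow u-\frac12\Phi(u)$ therefore multiplies the error by at most $1-c/\log^3n$ at each step. After $O(\log^4n)$ steps the error is below $n^{-3}$, and by (20) the partition is known.

*Second phase.* Suppose that the partition for $\varepsilon=\varepsilon_l$ is known, and let $\varepsilon'=\varepsilon_{l+1}$. Given a pair and a vector $t\in R^n$, define $a_i,b_i\in R^2$ by

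$$\begin{array}{lll}i\in B:&a_i=(\lambda_i,\ \lambda_i+t_i-\varepsilon'),&b_i=(x_i-t_i,\ t_i);\\ i\in T:&a_i=(x_i-t_i,\ \lambda_i+t_i-\varepsilon'),&b_i=(\lambda_i,\ t_i);\\ i\in N:&a_i=(x_i-t_i,\ t_i),&b_i=(\lambda_i,\ \lambda_i+t_i-\varepsilon').\end{array}$$

If $a,b\ge0$ and $a^Tb=0$, then the pair solves (12) for $\varepsilon'$. This is seen by separating the cases $t_i=0$ and $t_i>0$.

Prescribing $a$ prescribes $\lambda_B$, $x_T+\lambda_T$ and $x_N$. So one step with the known partition determines the pair, then $t$, and then

$$b(a)=\bar b+Ha+(\varepsilon'-\varepsilon)b' .$$

Here $\bar b$ is the value for $a=0$ and $\varepsilon'=\varepsilon$. It is nonnegative, and both entries of $\bar b_i$ exceed $\eta$ whenever the margin of $i$ exceeds $2\eta$.

Let $a$ be supported on a set $F$ of at most $8s$ indices, and let $\Delta x,\Delta\lambda,\Delta t$ be the changes that it produces. Then

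$$a^THa=\Delta x^T\Delta\lambda+|\Delta t|^2=|\Delta t|^2 .$$

Outside $F$ we have $\Delta x=0$ on $N$, $\Delta\lambda=0$ on $B$, and $\Delta x=-\Delta\lambda=\Delta t$ on $T$. By (19), $|\Delta x_F|$ and $|\Delta\lambda_F|$ are at most $\kappa|\Delta t|$. With $\gamma=1/(4(\kappa+1)^2)$ we get

$$a^THa\ge\gamma\big(|a|^2+|(Ha)_F|^2\big), \tag{22}$$

and consequently

$$|(a-\gamma Ha)_F|\le(1-\gamma^2)|a|,\qquad|(Ha)_F|\le|a|/\gamma . \tag{23}$$

Applied to inputs supported on one index, (23) shows that all entries of $M=(\Theta-Q)^{-1}$ are bounded by $C$. In particular $\|M\|\le Cn$.

The vector $b'$ comes from the change with $\Delta x_N=0$, $\Delta\lambda_B=0$ and $\Delta x_T+\Delta\lambda_T=e_T$. Orthogonality gives $|\Delta x_T|,|\Delta\lambda_T|\le\sqrt{|T|}$. So (19) gives $|b'_F|\le C\sqrt{n\varepsilon}$ whenever $|F|\le8s$.

Put $R=\gamma\eta\sqrt s$, which is at least $c\varepsilon\sqrt{n\varepsilon}/\log^{3/2}n$. Let $\mathcal S$ be the closed set of all $a\ge0$ with $|a|\le R$ that are supported on at most $2s$ indices. Starting from $a=0$, we iterate

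$$\Psi(a)=(a-\gamma b(a))_+=(f-\gamma\bar b)_+,\qquad f=a-\gamma Ha-\gamma(\varepsilon'-\varepsilon)b' . \tag{24}$$

Since $\varepsilon-\varepsilon'=\varepsilon/\log^2n$, for $a\in\mathcal S$ and $|F|\le2s$ inequality (23) gives

$$|f_F|\le(1-\gamma^2/2)R . \tag{25}$$

If $\Psi(a)_i\ne0$ and the margin of $i$ exceeds $2\eta$, then $|f_i|>\gamma\eta$. By (25) there are fewer than $s$ such indices. With (20), $\Psi(a)$ is supported on at most $2s$ indices, and then (25) gives $|\Psi(a)|\le R$. So $\Psi$ maps $\mathcal S$ into itself.

For $a,\tilde a\in\mathcal S$, apply (23) to $a-\tilde a$ on the union of the supports of $a,\tilde a,\Psi(a),\Psi(\tilde a)$. This shows that $\Psi$ is a contraction with factor $1-\gamma^2$. Its fixed point has $a,b\ge0$ and $a^Tb=0$, and so yields $u(\varepsilon')$. After $O(\log n)$ steps we know $u(\varepsilon')$ to within $n^{-3}$, and hence the next partition.

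*Third phase.* At the last level, $\varepsilon\le2\log^2n/n$ and $|T|\le C\log^2n$. One step gives the solution $(x,\lambda)$ of (12) exactly. By (14), except with probability $O(1/\log n)$, all its margins exceed $1/(n\log n)$. Then $\lambda_i$ on $N\cup T$ and $x_i$ on $B\cup T$ are at least $1/(2n\log n)$.

Let $(x^*,\lambda^*)$ be optimal. From $(x-x^*)^T(\lambda-\lambda^*)=0$ we obtain

$$\lambda^Tx^*+x^T\lambda^*=x^T\lambda\le|T|\varepsilon^2/4 .$$

Hence $r=\Theta(x^*-x)+(I-\Theta)(\lambda^*-\lambda)$ satisfies $\|r\|_1\le C\log^7n/n$. Since $u^*-u=Mr$ and the entries of $M$ are bounded,

$$\|u^*-u\|_\infty\le\omega:=C\log^7n/n .$$

Let $F=\{i:|u_i|\le\omega\}$, which contains $T$. By (14), $|F|=O(\log^7n)$ except with probability $n^{-c}$. Outside $F$ the vectors $u$ and $u^*$ have the same signs, so $r$ is supported on $F$.

Compute the columns of $M$ indexed by $F$, at one step each. They describe explicitly all the pairs obtained by varying $r_F$, and these include $(x^*,\lambda^*)$. By (2), minimizing $e^T(x+\lambda)$ over the feasible ones gives an optimal pair. This is a known linear program in $O(\log^7n)$ unknowns, and it requires no further step. ∎

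The first two phases take $O(\log^4n)$ steps in all, and the vectors $u$ that they compute have norm at most $n^2$. They tolerate an error of norm $n^{-6}$ in each such vector. In the first phase, errors at most add up, by nonexpansiveness. In the second, the room left in (25) keeps the iterates in $\mathcal S$, and the contraction leaves an error $O(n^{-6})$ in $a$, hence $O(n^{-5})$ in $u$.

## LIMITING THE THIRD CATEGORY.

It remains to replace a step with many undecided constraints by several steps with few.

**Proposition 5.** *Let $g$ be even, $\sqrt n\le g\le n$. Let $\Theta_1$ be a fixed diagonal matrix with $m-g/2$ zeros, $m-g/2$ ones and $g$ entries equal to $\frac12$. Then $\|(\Theta_1-Q)^{-1}\|\le Cn/g$, except with probability $C\exp(-cg^2/n)$.*

*Proof.* Let $B,T,N$ be the partition of $\Theta_1$, and let $L$ be the range of an $n\times m$ Gaussian matrix $G$. Apply (G3) to the rows $N\cup T$, with

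$$\mathcal Y=\{y:|y_N|^2+(n/g)|y_T|^2\le1\}.$$

The vectors $f$ and $f'$ have dimensions $m+g/2$ and $m$. By Gaussian concentration, except with the stated probability, $f/(2\sqrt n)\in\mathcal Y$, $|f|\ge c\sqrt n$, and $|f|-|f'|\ge cg/\sqrt n$. The maximum on the right of (G3) is then at least $cg/\sqrt n$. Together with $\|G\|\le3\sqrt n$ this gives

$$|v_N|^2+(g/n)|v_T|^2\ge c(g/n)^2|v|^2\quad\text{for all }v\in L . \tag{26}$$

The same holds for $w\in L^\perp$, with $B$ in place of $N$.

The solution of (4) has $v_N=r_N$, $w_B=r_B$ and $v_T+w_T=2r_T$. Since $v^Tw=0$,

$$|v_T|^2+|w_T|^2=4|r_T|^2+2r_N^Tw_N+2r_B^Tv_B\le4|r|^2+2|r||u| .$$

Add the two inequalities (26) and put $\zeta=(g/n)|u|$. We obtain $c\zeta^2\le5|r|^2+2|r|\zeta$, so $\zeta\le C|r|$. ∎

**Theorem 4.** *For every $0\le h\le n$, the method of Theorem 3 can be carried out with $O(\tau\log^5n+\log^7n)$ steps, each with at most $h$ undecided constraints. It still succeeds with probability $1-O(1/\log n)$.*

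*Proof.* Let $\Theta$, with partition $B,T,N$, be one of the matrices used in Theorem 3. Let $\Theta_1$ be an allowed matrix obtained by deciding some of the constraints in $T$. Put $D=\Theta_1-\Theta$, $M=(\Theta-Q)^{-1}$ and $M_1=(\Theta_1-Q)^{-1}$. Then $u=Mr$ satisfies

$$u=M_1(r+Du),\qquad Zu_T=(M_1r)_T,\qquad Z=I-(M_1)_{TT}D_{TT}. \tag{27}$$

The identity $M-M_1=MDM_1$ gives $Z^{-1}=I+M_{TT}D_{TT}$. For $r$ supported on $T$, the step with $\Theta$ has $v_T\perp w_T$ and $v_T+w_T=2r_T$. Hence $\|M_{TT}\|=2$ and $\|Z^{-1}\|\le2$.

Let $h^+=\max\{h,\sqrt n\log n\}$. We first reduce to steps with at most $h^+$ undecided constraints.

Suppose that $|T|>h^+$. By (17), or trivially in the first phase, $j,j'\ge c|T|$. So a fixed rule, depending only on the partition, produces a $\Theta_1$ as in Proposition 5 with $ch^+\le g\le h^+$. In the first phase that proposition applies directly.

In the second phase $\Theta_1$ depends on $u(\varepsilon)$, and we condition on this vector. A subspace with distribution $\mathbf P_0$ can be realized as

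$$L=(L_0\cap w^\perp)+\operatorname{span}(v),$$

where $L_0$ is an independent uniform $m$-dimensional subspace of $R^n$. The projectors of $L$ and $L_0$ differ by rank at most two. Apply Proposition 5 to $L_0$, and then (18). Except with probability $\exp(-c\log^2n)$, all but two singular values of $M_1$, and hence of $Z$, are at most $Cn/g$.

Solve the system for $u_T$ in (27) by conjugate gradients on the normal equations. Since $M_1$ is symmetric, each iteration costs two steps with $\Theta_1$. Compare with the Chebyshev polynomial for $[\frac14,(Cn/g)^2]$, multiplied by a factor $1-\mu/\mu_i$ for each larger eigenvalue $\mu_i$ of $Z^TZ$. After $O((n/g)\log n)$ iterations we have a vector $\hat u$, supported on $T$, whose residual has norm at most $n^{-10}|u_T|$.

The vector $\tilde u=M_1(r+D\hat u)$ satisfies $(\Theta-Q)\tilde u=r+D(\hat u-\tilde u)$, and $(\hat u-\tilde u)_T$ is that residual. Since $\|M\|\le Cn$ and $|u|\le n^2$, we get $|\tilde u-u|\le n^{-6}$, which is accurate enough.

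The first two phases thus cost $O((n/h^+)\log^5n)=O(\tau\log^5n)$ steps. The third phase has $|T|\le h^+$, so its $O(\log^7n)$ steps remain exact. This proves the theorem if $h=h^+$.

Finally suppose that $h<h^+=\sqrt n\log n$. For each of the $O(\log^3n)$ matrices now in use, apply (27) again, deciding all of its undecided constraints so as to obtain a basis. At most $h^+$ steps with that basis give the columns of $M_1$ indexed by the undecided set. After that, (27) produces each required result exactly from one step with no undecided constraints. The additional cost is $O(\sqrt n\log^4n)$, which is $O(\tau\log^5n)$ because $\tau\ge\sqrt n/\log n$. ∎

## Summary.

For the random linear program (1), and for methods that work through the systems (4), the value of Tapia's third category is now determined up to logarithmic factors. Without it, about $\sqrt n$ systems are necessary and sufficient, and leaving fewer than $\sqrt n$ constraints undecided does not improve this order. Beyond that point the number of systems falls in inverse proportion to the size of the category, until it becomes polylogarithmic.

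We have not optimized the logarithms or the constants, and we make no claim about practical speed. The results do not cover worst-case data, nonlinear problems, or methods with direct access to $A$.
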